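# Sharp Outlier Amplitude Limits for Robust Sparse Recovery with Concave Penalties and Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large sparse outliers can be before the global optimum of the ℓ₁ loss plus a concave penalty leaves the true signal. Consider an $M\times N$ Gaussian matrix, $k_1$-sparse signals with $k_1\log N=o(M)$, and $o(M)$ outliers. Up to factors $1+o(1)$, the regularization parameters $\lambda$ that recover all such signals form an explicit interval, whose lower end depends on the outlier amplitudes. This is proved for penalties with unit slope at zero in three cases: arbitrary concave penalties when $N$ is superpolynomial in $M$, penalties of power growth when $N/M\to\infty$, and bounded penalties of fixed shape when $\lambda^2\gg\log N$. The proofs compute the least penalty at which Gaussian columns can reproduce a given vector. They also yield the sharp constant of minimum ℓₚ interpolation for $0<p<1$ and $N/M\to\infty$, and the sharp number of columns needed for a vanishing relative error.

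*Keywords:* Robust sparse recovery, weakly convex penalty, global optimum, matching pursuit, spread lemma

## 1. Introduction

Robust sparse recovery seeks a $k_1$-sparse $x\in\mathbb R^N$ from
$$y=Ax+n,\tag{1}$$
where $A\in\mathbb R^{M\times N}$, $M<N$, and the impulsive noise $n$ has at most $k_2$ nonzero entries. Liu, Yang, Gu and So [1] proposed to minimize
$$Q(x')=\|Ax'-y\|_1+\lambda J(x'),\qquad J(x')=\sum_iF(x'_i),\tag{2}$$
with a weakly convex penalty $F$ from [2], such as the minimax-concave penalty (MCP) [3].

For $F(t)=|t|$, a restricted isometry property (RIP) of $[A\ \ {-I}]$ gives exact recovery at all outlier amplitudes [4, 5]. Theorem 1 and Remark 2 of [1] assert the same for weakly convex penalties. This cannot hold as stated. If $F$ is bounded and $A$ has rank $M$, some $M$-sparse vector fits $y$ exactly, and it beats $x$ once $\|n\|_1>\lambda M\sup F$. We ask for the true limit and its dependence on $F$. Existing guarantees for nonconvex median regression do not supply it, since they concern local solutions [6, 7] or restrict the support size in advance [8].

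The limit is governed by the cost of reproducing the outliers with columns of $A$. For the ℓₚ cost, quotient properties give bounds up to constants [9, 10], and sharp asymptotics are available at $p=1$ [11]. For the number of columns, counting gives lower bounds [12, 13], which greedy encoders attain when $o(M)$ columns are used [14, 15]. Proportional sparsity has been studied by the replica method [16]. To our knowledge, neither the constant for $p<1$ nor a matching construction at proportional sparsity was known.

Let $A$ be Gaussian, $\log N=o(M)$ and $b=\log(N/M)$. The contributions are the following.

i) For $N/M\to\infty$, we find the least concave penalty needed to reproduce a vector to relative error $e^{-o(b)}$, or exactly if the penalty has power growth (Lemma 1 and Theorem 1). In particular, for deterministic $w$ and fixed $0<p<1$, with high probability,
$$\min_{Au=w}\|u\|_p^p=(1+o(1))\,c_p\Big(\frac M{2b}\Big)^{1-p/2}\|w\|_2^p,\qquad c_p=\frac{(2-p)^{2-p}}{p\,(2-2p)^{1-p}}.\tag{3}$$

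ii) For any $N>M$ and $L\to\infty$, relative error $e^{-L}$ takes exactly $(1+o(1))ML/(L+b)$ columns (Theorem 2).

iii) In the three cases listed in the abstract, we obtain both ends of the interval of $\lambda$ in which (2) recovers all $k_1$-sparse signals, for every pattern of outlier amplitudes (Theorem 3).

Throughout, $A$ has independent $\mathcal N(0,1/M)$ entries, $M\to\infty$, $\log N=o(M)$ and $\theta=\sqrt{2b/M}$. Quantities not called *fixed*, including $F$, may depend on $M$. "W.h.p." means with probability tending to one. The submatrix with columns in $S$ is $A_S$, its spectral norm is $\|A_S\|$, and $u_{-k}$ is $u$ with its $k$ largest absolute entries set to zero.

## 2. Algorithm Development

We first construct cheap approximations of a given vector. They will produce competitors to $x$ in (2).

**Definition 1:** A *concave penalty* is an even continuous function $F$, with $F(0)=0$, that is positive, nondecreasing and concave on $(0,\infty)$. It has *power growth* if $F(ct)\le C_0c^pF(t)$ for all $0<c\le1$ and $t>0$, with fixed $C_0,p>0$.

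All penalties below are concave. They are therefore subadditive, and $F(t)/t$ is nonincreasing. Define
$$\Phi(t)=\inf_{0<\psi\le1}\frac{F(\psi t)}{\psi(2-\psi)},\qquad \mathcal I(\rho_1,\rho_2)=\frac Mb\int_{\rho_1}^{\rho_2}\Phi(\theta\rho)\,\frac{d\rho}\rho.\tag{4}$$
Then $F/2\le\Phi\le F$, the function $\Phi$ is nondecreasing, and $\Phi(t)/t$ is nonincreasing. Hence
$$\mathcal I(r\rho,\rho)\ge\frac M{4b}F(\theta\rho)\qquad(0\le r\le1/2),\tag{5}$$
$$\mathcal I(\rho_2,\rho)\ge\frac{\log(\rho/\rho_2)}{\log(\rho/\rho_1)}\,\mathcal I(\rho_1,\rho)\qquad(0<\rho_1\le\rho_2<\rho).\tag{6}$$

**Definition 2:** An accuracy $r\in[0,1/2]$ is *admissible* if $N/M\to\infty$ and either $\log(1/r)=o(b)$ or $F$ has power growth.

The algorithm is matching pursuit with a fresh batch of columns at each step, as in [15], and with damped steps, as in boosting [17]. The damping is dictated by (4).

Fix a small $\delta>0$, form $M$ disjoint batches of $\lfloor N/(2M)\rfloor$ columns, and start from the residual $R=w$. Until $\|R\|_2\le r\|w\|_2$, process the next batch as follows, with $\rho=\|R\|_2$.

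1. Find a column $a$ with $\langle a,R\rangle\ge(1-\delta)\theta\rho$ and $\|a\|_2^2\le1+\delta$. If there is none, skip the batch.
2. Let $\psi$ minimize $F(\psi\theta\rho)/(\psi(2-\psi))$ over $[\delta,1]$.
3. Give $a$ the coefficient $\frac{1-\delta}{1+\delta}\psi\theta\rho$, and subtract this multiple of $a$ from $R$.

**Lemma 1:** Let $r$ be admissible, $w\ne0$ deterministic and $\varepsilon>0$ fixed. W.h.p. there is $u$ with $\|Au-w\|_2\le r\|w\|_2$ and $J(u)\le(1+\varepsilon)\mathcal I(r\|w\|_2,\|w\|_2)$.

*Proof:* Suppose first that $\log(1/r)=o(b)$. The maximum of $\lfloor N/(2M)\rfloor$ standard normal variables is $(1+o(1))\sqrt{2b}$ in probability, and all column norms are $1+o(1)$ w.h.p. Each batch is thus skipped with conditional probability $o(1)$, and w.h.p. fewer than $M/2$ are skipped.

Put $\kappa=(1-\delta)^2/(1+\delta)$. A completed step leaves a residual norm $\rho'$ with
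$$\rho'^2\le\rho^2\big(1-\kappa\theta^2\psi(2-\psi)\big).$$
So $1+2\log(1/r)/(\kappa\delta\theta^2)=o(M)$ completed steps suffice.

Since $F(t)/t$ is nonincreasing, restricting $\psi$ to $[\delta,1]$ raises the infimum in (4) by a factor at most $1+\delta$. The step therefore costs at most
$$F(\psi\theta\rho)\le\frac{1+\delta}\kappa\,\frac{\Phi(\theta\rho)}{\theta^2\rho^2}(\rho^2-\rho'^2)\le\frac{1+\delta}\kappa\,\mathcal I(\rho',\rho).$$
These bounds telescope over all steps but the last. The last costs at most $F(\theta\|w\|_2)$, which is negligible by (5). Taking $\delta$ small proves this case.

If $F$ has power growth and $r<e^{-\sqrt b}$, stop at accuracy $e^{-\sqrt b}$. A set of $2M$ unused columns has least singular value at least $1/3$ w.h.p. It therefore represents the remaining residual $R$ with a coefficient vector of norm at most $3\|R\|_2$. By concavity, the extra cost is at most
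$$2MF\big(3\|R\|_2/\sqrt{2M}\big)\le2C_0Me^{-p\sqrt b}F(\theta\|w\|_2),$$
which is again negligible by (5). ∎

## 3. Model Analysis

We show that Lemma 1 is optimal, solve the corresponding problem for the number of columns, and then apply both results to (2).

Two Gaussian estimates are used repeatedly. For $|S|=m<M$, a deterministic $w\neq0$ and $t,r>0$,
$$\Pr\{\|A_S\|>1+\sqrt{m/M}+t\}\le e^{-Mt^2/2},\tag{7}$$
$$\Pr\{\operatorname{dist}(w,\operatorname{range}A_S)\le r\|w\|_2\}\le(eM/m)^{m/2}r^{M-m}.\tag{8}$$
The first is standard [18, Ch. 9]. In the second, the squared relative distance is distributed as $X/(X+Y)$ for independent $X\sim\chi^2_{M-m}$ and $Y\sim\chi^2_m$. The bound follows by applying Markov's inequality to $\exp\{\frac12(1-\frac mM)(X+Y-X/r^2)\}$.

The next lemma bounds the progress made by one step of any size.

**Lemma 2:** Suppose $F(t)\le\alpha+\gamma t^2$ for all $t$, where $\alpha>0$ and $\gamma\ge0$. Let $0<D'\le D$, $\nu\ge0$ and $0<\omega\le\pi/2$ satisfy
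$$D'\ge D-2\nu\sqrt D\cos\omega+\nu^2.\tag{9}$$
Then $\mathcal I(\sqrt{D'},\sqrt D)\le-\alpha\theta^{-2}\log\sin^2\omega+\gamma\nu^2$.

*Proof:* For $s>0$, let
$$\Psi(s)=\min_{\sigma>0}\{\alpha(s/\sigma+\log\sigma)+\gamma\theta^2\sigma\}.$$
The unique minimizer satisfies $\alpha s=\alpha\sigma+\gamma\theta^2\sigma^2$, and $\Psi'(s)=\alpha/\sigma$. With $\psi=\sigma/s\le1$, we get $\alpha+\gamma\psi^2\theta^2s=\alpha(2-\psi)$. Hence $\Phi(\theta\sqrt s)\le\alpha/\psi=s\Psi'(s)$, and integration gives
$$\theta^2\mathcal I(\sqrt{D'},\sqrt D)\le\Psi(D)-\Psi(D').$$

Let $\sigma$ be the minimizer for $D'$, use $\sigma+\nu^2$ as a trial value for $D$, and put $\chi=1+\nu^2/\sigma$. Then
$$\Psi(D)-\Psi(D')\le\alpha\Big(\frac D{\sigma\chi}-\frac{D'}\sigma+\log\chi\Big)+\gamma\theta^2\nu^2.$$
By (9) and completion of the square,
$$\frac D{\sigma\chi}-\frac{D'}\sigma\le-\frac{D\nu^2}{\sigma^2\chi}+\frac{2\nu\sqrt D\cos\omega}\sigma+1-\chi\le1-\chi\sin^2\omega.$$
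Finally, $1-\chi\sin^2\omega\le-\log(\chi\sin^2\omega)$. ∎

**Theorem 1:** Let $r_0$ be admissible, $1\le k=o(M)$ and $\varepsilon>0$ fixed. W.h.p., for all nonzero $k$-sparse $w\in\mathbb R^M$, all $r\in[r_0,1/2]$ and all $u$,
$$\|Au-w\|_2\le r\|w\|_2\quad\Longrightarrow\quad J(u)\ge(1-\varepsilon)\,\mathcal I(r\|w\|_2,\|w\|_2).\tag{10}$$
By rotation invariance, (10) also holds w.h.p. for any one deterministic $w\ne0$.

*Proof:* Under power growth, replacing $r$ by $\max(r,e^{-\sqrt b})$ changes the integral by a factor $1-o(1)$, by (5). We may therefore assume $\log(1/r)\le L_0$, where $1\le L_0=o(b)$.

Fix a small $\delta>0$ and set
$$q_0=\lceil1/\delta\rceil+1,\qquad q_1=\lceil\sqrt{L_0b}\rceil,\qquad m=\lceil\eta M/b\rceil,\qquad d=k+q_1m=o(M),$$
where $0<\eta\le\delta/q_0$ is fixed. After appending fewer than $m$ independent columns, we may assume that $m$ divides the number of columns. There are at most $e^{mb+o(M)}$ sets of $m$ columns. By (7), if $\eta$ is small enough, then w.h.p. $\|A_S\|^2\le1+\delta$ for all of them.

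We first bound angles simultaneously over all initial segments of a sequence of blocks. Such constraints are familiar from the generalized random energy model [19]. For a set $T$ of $k$ rows and disjoint sets $S_1,S_2,\dots$ of $m$ columns each, let
$$E_l=\operatorname{span}\{e_i:i\in T\}+\sum_{j\le\min(l,q_1)}\operatorname{range}A_{S_j}.$$
Let $\omega_l$ be the smallest angle between $E_{l-1}$ and $\operatorname{range}A_{S_l}$, and let $Z_l=-\log\sin^2\omega_l$.

Condition on the earlier blocks. For $0<s\le1$, the unit sphere of $E_{l-1}$ has an $(sd/M)$-net of size at most $(3M/(sd))^d$. Applying (8) to this net gives
$$\Pr\{\sin\omega_l\le s\}\le(3eM/d)^d(eM/m)^{m/2}s^{M-m-d}=e^{o(M)}s^{M-m-d}.$$
Thus the conditional expectation of $\exp\{(M-m-d-1)Z_l/2\}$ is $e^{o(M)}$, uniformly in $l$.

There are at most $e^{q(mb+o(M))}$ choices of $T,S_1,\dots,S_q$. Since $M\theta^2/2=b$, Markov's inequality shows that
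$$\sum_{l\le q}Z_l\le(1+\delta)\theta^2mq\quad\text{for all these choices and all }q,\tag{11}$$
except with probability $\sum_{q\ge1}e^{-q(\delta\eta-o(1))M}=o(1)$.

Now take $w,r,u$ satisfying the hypothesis of (10), and write $\mathcal I_0$ for the integral there. Let $T$ contain the support of $w$, and let $S_1,S_2,\dots$ list the entries of $u$ in decreasing order of magnitude. Put $\phi_l=\|u_{S_l}\|_2/\sqrt m$ and $\nu_l=\|A_{S_l}u_{S_l}\|_2$. Every entry of block $l-1$ has magnitude at least $\phi_l$, so
$$J(u)\ge m\sum_{l\ge2}F(\phi_l),\qquad \nu_l^2\le(1+\delta)m\phi_l^2.\tag{12}$$

Let $D_l$ be the squared norm of the projection of $w-\sum_{j\le l}A_{S_j}u_{S_j}$ onto $E_l$. Then (9) holds with $D=D_{l-1}$, $\nu=\nu_l$, $\omega=\omega_l$ and
$$D'=D_l\quad(l\le q_1),\qquad D'=D_l+\nu_l^2\quad(l>q_1).\tag{13}$$
Set $\rho_*=\max\{r\|w\|_2,\ \phi_{q_1}/(\delta\theta)\}$. Define $W(D)=\mathcal I(\rho_*,\min\{\sqrt D,\|w\|_2\})$, interpreted as zero if the limits are reversed. The function $W$ is nondecreasing and vanishes at the last $D_l$. We bound $\mathcal I_0$ in three parts.

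First, by (12), the part of the integral below $\rho_*$ satisfies
$$\mathcal I_0-W(D_0)\le\frac{ML_0}bF(\phi_{q_1}/\delta)\le\frac{ML_0\,J(u)}{b\delta(q_1-1)m}=o(J(u)).\tag{14}$$

Second, $D_l\ge e^{-Z_l}D_{l-1}$ for $l\le q_0$. By (11) and (5),
$$W(D_0)-W(D_{q_0})\le(1+\delta)mq_0F(\theta\|w\|_2)\le8\delta\,\mathcal I_0.\tag{15}$$

Third, consider the blocks $l>q_0$. If $\phi_l>0$, take a supporting line $\alpha_l+\gamma_ls$ of the concave function $s\mapsto F(\sqrt s)$ at $s=\phi_l^2$, using the right derivative. Then $\alpha_l\ge F(\phi_l)/2>0$, and $\alpha_l$ is nonincreasing in $l$. Blocks with $\phi_l=0$ leave $D_l$ unchanged, and for them we set $\alpha_l=\gamma_l=0$.

For $l>q_1$ with $\phi_l>0$, the choice of $\rho_*$ gives $W'\le\delta F(\phi_l)/\phi_l^2$ almost everywhere. By (12), the extra terms $\nu_l^2$ in (13) thus contribute at most $2\delta J(u)$ in total. Lemma 2 yields
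$$W(D_{q_0})\le\sum_{l>q_0}\big(\alpha_lZ_l/\theta^2+\gamma_l\nu_l^2\big)+2\delta J(u).$$
Sum by parts in (11), using the nonincreasing weights $\alpha_{\max(l,q_0)}$. Since $\alpha_l+\gamma_l\phi_l^2=F(\phi_l)$, the last sum is at most
$$(1+\delta)m\Big(q_0F(\phi_{q_0})+\sum_{l>q_0}F(\phi_l)\Big)\le(1+\delta)\frac{q_0}{q_0-1}J(u)\le(1+\delta)^2J(u).$$
Together with (14) and (15), this gives
$$(1-8\delta)\mathcal I_0\le\big((1+\delta)^2+2\delta+o(1)\big)J(u).$$
Taking $\delta$ small completes the proof. ∎

**Remark 1:** For $F(t)=|t|^p$, the optimal damping is $\psi=(2-2p)/(2-p)$, and Lemma 1 and Theorem 1 with $r=0$ give (3). For a target independent of $A$, one greedy pass followed by a least squares correction is thus asymptotically optimal for this nonconvex problem.

For a bounded penalty and polynomial $N$, the accuracy needed to cancel a single outlier is not admissible. We treat this case with a continuous version of the spread lemma [20, 21]. Its proof adapts the planting argument of [22].

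**Lemma 3:** Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal K\subset(\mathbb R^d)^s$ be compact. Suppose there is a random $a\in\mathcal K$ such that $(a_i)_{i\in V}$ has density at most $\kappa^{|V|}$ with respect to $\mu^V$, for every nonempty $V$. For each $i\le s$, draw $qB$ independent samples from $\mu$, and assume $\zeta=(4\kappa/B)^{1/4}\le1/2$. With probability at least $1-4q\zeta$, some $c\in\mathcal K$ has $c_i$ among the samples for $i$, for all but at most $2^{-q}s$ indices $i$.

*Proof:* Take $a$ independent of the samples, and reveal these in $q$ rounds of $B$ per index. Call $(U,z)$ *completable* if some $c\in\mathcal K$ has $c_U=z$ and has every other coordinate among the revealed samples for its index. After round $j$, let $U_j$ be a smallest set for which $(U_j,a_{U_j})$ is completable, with a fixed rule for ties. It suffices to show that $\Pr\{|U_{j+1}|>|U_j|/2\}\le4\zeta$.

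Condition on the first $j$ rounds, and fix $m\ge1$. All probabilities, expectations and densities below are restricted to the event $|U_j|=m$, without renormalizing. Let $g(U,z)$ be the density of $(U_j,a_{U_j})$ with respect to counting measure and $\mu^U$. Choose it to vanish on pairs that are not completable. By hypothesis,
$$\sum_{U\supseteq V}\int g(U,z)\,d\mu^{U\setminus V}\le\kappa^{|V|}\quad\text{for almost every }z_V.\tag{16}$$

In the array of new samples, overwrite one uniformly chosen sample for each $i\in U_j$ by $a_i$. The resulting array $Y$ has density
$$\Lambda(Y)=B^{-m}\sum_{|U|=m}\ \sum_{\ell\in\{1,\dots,B\}^U}g\big(U,(Y_{i,\ell_i})_{i\in U}\big)$$
with respect to $\mu^{sB}$. Hence $\Pr\{\Lambda\le\zeta^m\}\le\zeta^m$.

Let $\Lambda'$ collect the terms that use more than $m/2$ overwritten positions. By (16), the terms whose overwritten positions are indexed exactly by $V\subseteq U_j$ have total conditional mean at most $(\kappa/B)^{|V|}$. Therefore $\mathbb E\Lambda'\le2^m(\kappa/B)^{m/2}=\zeta^{2m}$, and $\Pr\{\Lambda'\ge\zeta^m\}\le\zeta^m$.

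Outside these two events, $\Lambda>\Lambda'$. Some positive term then uses a set $V$ of at most $m/2$ overwritten positions. Its other entries are genuine samples, so $(V,a_V)$ is completable after round $j+1$. Summing $2\zeta^m$ over $m\ge1$ finishes the proof. ∎

**Theorem 2:** Let $N>M$.

(a) Let $\mathcal W$ be a deterministic set of at most $8^M$ nonzero vectors. W.h.p., for all $w\in\mathcal W$, $L>0$ and $u$, the bound $\|Au-w\|_2\le e^{-L}\|w\|_2$ implies $\|u\|_0\ge M(L-5)/(L+b)$.

(b) Let $w$ be deterministic, $L\to\infty$ and $\varepsilon>0$ fixed. W.h.p. there is $u$ with $\|Au-w\|_2\le e^{-L}\|w\|_2$ and $\|u\|_0\le(1+\varepsilon)ML/(L+b)$.

*Proof:* Part (a) is the counting bound, in the spirit of [12, 13]. For $1\le s<M$, there are at most $e^{bs+M}$ supports of size $s$. Apply (8) with $r^{M-s}=e^{-bs-5M}$. The total failure probability is at most $M8^Me^{-7M/2}=o(1)$. Outside this event, a support of size $s$ can achieve error $e^{-L}$ only if $L(M-s)\le bs+5M$, as required.

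For (b), if $b\le\varepsilon L$, solve $Au=w$ with $M$ columns. Otherwise $b\to\infty$, and we set
$$s=\Big\lceil\frac{(1+\varepsilon/2)ML}{L+b}\Big\rceil\le M-3,\qquad\rho=e^{-L}/18.$$
For large $M$, this $s$ is within the asserted bound. Moreover,
$$M/s\le1+b/L=o(b),\qquad(M-s)L/s\le b/(1+\varepsilon/2).\tag{17}$$

Let $\mathcal K$ be the set of $(M-1)\times s$ matrices $H$ such that $\|H\|\le3\sqrt M$ and $\|H\xi\|_2\le3\rho\sqrt{Ms}$ for some $\xi\in[1,2]^s$. We construct a random element of $\mathcal K$. Take $\xi$ uniform on $[1,2]^s$ and an independent standard Gaussian matrix $\Gamma$, and put
$$H=\Gamma\Sigma^{1/2},\qquad\Sigma=\big(I+\xi\xi^T/(\rho^2s)\big)^{-1}.$$
Condition on $\|\Gamma\|\le3\sqrt M$ and $\det\Gamma^T\Gamma\ge(s/e)^s/4$. Then $H\in\mathcal K$. The determinant is a product of independent variables $\chi^2_{M-1},\dots,\chi^2_{M-s}$, so its reciprocal has mean at most $1/s!$. The conditioning event thus has probability at least $1/2$.

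Before conditioning, the density of $H$ relative to the standard Gaussian measure is
$$\int_{[1,2]^s}(\det\Sigma)^{-\frac{M-1}2}e^{-\|H\xi\|_2^2/(2\rho^2s)}\,d\xi\le\Big(\frac5{\rho^2}\Big)^{\frac{M-1}2}\frac{(2\pi\rho^2s)^{s/2}}{\sqrt{\det H^TH}}.$$
On the conditioning event, $\det H^TH\ge(s/e)^s\rho^2/20$. The conditional density, and hence each of its marginals, is at most $10^M\rho^{s-M}$ for large $M$.

Small sets of columns satisfy a better bound. Fix $\delta>0$ with $(1-\delta)(1+\varepsilon/2)>1$. If $|V|=j\le(1-\delta)s$, then $\Sigma_{VV}\preceq I$ and $(\det\Sigma_{VV})^{-1}\le1+4j/(s-j)$. The conditional density of $H_V$ is therefore at most $2e^{2Mj/(\delta s)}$. Combining the two bounds with (17), Lemma 3 applies with
$$\log\kappa=\frac{(M-s)L}{(1-\delta)s}+O(M/s)\le(1-c)b$$
for a fixed $c>0$.

By rotation invariance and scaling, take $w=e_1$. Let $g^T$ be the first row of $\sqrt MA$, and let $A'$ consist of its other rows. Keep the columns with $g_i\ge\sqrt{M/s}$. By (17), w.h.p. at least $Me^{(1-o(1))b}$ are kept. Given $g$, the kept columns of $A'$ are independent standard Gaussian vectors.

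Apply Lemma 3 to them with $q=\lceil2\log_2(1/\rho)\rceil=O(b)$ and $B=e^{(1-o(1))b}$, so that $q\zeta\to0$. We obtain $H\in\mathcal K$ of which all but at most $\rho^2s$ columns are distinct kept columns of $A'$. Let $u'$ carry the corresponding coefficients $\xi_i$. Then
$$\|A'u'\|_2\le3\rho\sqrt{Ms}+3\sqrt M\cdot2\rho\sqrt s=9\rho\sqrt{Ms},\qquad g^Tu'\ge\tfrac12\sqrt{Ms}.$$
The vector $u=\sqrt M\,u'/(g^Tu')$ is $s$-sparse and satisfies $\|Au-e_1\|_2\le18\rho=e^{-L}$. ∎

We now return to (2).

**Definition 3:** For a nonzero $k_2$-sparse $z\in\mathbb R^M$, let $L(z)=\log(\sqrt M\|z\|_2/\|z\|_1)$. Its *cost* $\mathcal C(z)$ is defined in two settings.

- **(A)** Either $\log N/\log M\to\infty$, or $N/M\to\infty$ and $F$ has power growth. Put $\mathcal C(z)=\mathcal I(\|z\|_1/\sqrt M,\|z\|_2)$.
- **(B)** $F(t)=\tau f(t/\tau)$ with $\tau>0$, $f$ fixed and $\sup f=1$, and $\lambda^2/\log N\to\infty$. Put $\mathcal C(z)=\tau ML(z)/(L(z)+b)$.

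Let $n^{(t)}$ be $n$ with its entries clipped to $[-t,t]$. Set $\lambda_-(0)=0$ and
$$\lambda_-(n)=\sup_{t>0}\frac{\|n^{(t)}\|_1}{\mathcal C(n^{(t)})},\qquad\lambda_+=\sqrt{\frac{2M}{\pi k_1}}.\tag{18}$$

**Theorem 3:** Suppose $k_1,k_2\ge1$, $k_1\log N=o(M)$, $k_2=o(M)$ and $\lambda>0$. Let $F$ be a concave penalty with $F'(0+)=1$, assume (A) or (B), and fix $\varepsilon\in(0,1)$.

(a) If $\lambda\le(1-\varepsilon)\lambda_+$, then w.h.p. $x$ is the unique global minimizer of (2), simultaneously for all $k_1$-sparse $x$ and all $k_2$-sparse $n$ with $\lambda\ge(1+\varepsilon)\lambda_-(n)$.

(b) If $n$ is deterministic and $k_2$-sparse, and $\lambda\le(1-\varepsilon)\lambda_-(n)$, then w.h.p. no signal $x$ is a global minimizer of (2) for its own data $Ax+n$.

(c) If $\lambda\ge(1+\varepsilon)\lambda_+$, there is a $k_1$-sparse $x$ that w.h.p. is not a global minimizer for any $n$.

*Proof:* Every nonzero $k_2$-sparse $z$ has $L(z)\ge\frac12\log(M/k_2)\to\infty$. In setting (A), the accuracy $1/M$ is admissible.

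We need two standard estimates. Put $m_0=\lfloor M/\log N\rfloor$. By (7), w.h.p. $\|A_S\|\le4$ whenever $|S|\le m_0$. Splitting a vector into decreasing blocks then gives
$$\|Au_{-m_0}\|_2\le4\|u\|_1/\sqrt{m_0}\quad\text{for all }u.\tag{19}$$
Also, [23, Lemma 2.1] applied to the ℓ₁ ball states that
$$\mathbb E\sup_{\|u\|_1\le1}\Big|\|Au\|_1-\sqrt{2M/\pi}\,\|u\|_2\Big|\le4\sqrt{2\log(2N)}.\tag{20}$$

(a) Fix a small $\delta>0$. Suppose $Q(x+u)\le Q(x)$ with $u\ne0$. Put $v=Au$ and $G=\|n\|_1-\|n-v\|_1$, and let $S$ index the $k_1$ largest entries of $u$. Subadditivity gives
$$G\ge\lambda\big(J(u)-2J(u_S)\big).\tag{21}$$

Assume that $J(u_S)>\delta J(u)$. Since $F(t)/t$ is nonincreasing, $\|u_S\|_1>\delta\|u\|_1$, so $\|u\|_1\le\sqrt{k_1}\|u\|_2/\delta$. By (19) and (20), w.h.p. all such $u$ satisfy $\|v\|_2\le5\|u\|_2$ and
$$G\le2\sqrt{k_2}\|v\|_2-\|v\|_1\le-(1-o(1))\sqrt{2M/\pi}\,\|u\|_2.$$
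But (21) gives $G\ge-\lambda\sqrt{k_1}\|u\|_2$, which contradicts $\lambda\le(1-\varepsilon)\lambda_+$. Hence
$$G\ge(1-2\delta)\lambda J(u)>0.\tag{22}$$

Let $a_i=\min(|v_i|,|n_i|)$, so that $G\le2\|a\|_1-\|v\|_1\le\|a\|_1$. Choose $t$ such that $z=n^{(t)}$ has $\|z\|_1=\|a\|_1$. Then
$$\|a\|_2^2-\|z\|_2^2\ge2\sum_i(|z_i|-t)(a_i-|z_i|)\ge0,$$
because $|z_i|<t$ implies $|z_i|=|n_i|\ge a_i$. We have obtained
$$G\le\|z\|_1,\qquad\|v\|_1\le2\|z\|_1,\qquad\|z\|_2\le\|a\|_2\le\|v\|_2.\tag{23}$$
It now suffices to prove
$$J(u)\ge(1-2\delta)\,\mathcal C(z).\tag{24}$$
Indeed, (22)–(24) give $(1-2\delta)^2\lambda\le\lambda_-(n)$, which is false for small $\delta$.

In setting (A), let $k=\lceil M/\log(M/k_2)\rceil$, so that $k=o(M)$ and $k/k_2\to\infty$. Put $w=v-v_{-k}$. Then
$$\|z\|_2\le\|a\|_2\le\|w\|_2\le2\|z\|_1,\qquad\|Au-w\|_2\le2\|z\|_1/\sqrt k.$$
The ratio $r=2\|z\|_1/(\sqrt k\|w\|_2)$ lies in $[1/M,1/2]$. Theorem 1 and (6) give
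$$J(u)\ge(1-\delta)\,\mathcal I\big(2\|z\|_1/\sqrt k,\|z\|_2\big)\ge(1-\delta)\Big(1-\frac{\log(2\sqrt{M/k})}{L(z)}\Big)\mathcal C(z),$$
which implies (24).

In setting (B), fix $K$ with $f(K)\ge1-\delta$. Let $\bar u$ retain the entries of $u$ of magnitude at most $K\tau$. By (22) and (23), $\|\bar u\|_1\le2KJ(u)\le4K\|z\|_1/\lambda$. Put $u'=u-\bar u_{-m_0}$. Then (19) and $\lambda^2/\log N\to\infty$ give
$$\|u'\|_0\le\frac{J(u)}{(1-\delta)\tau}+m_0,\qquad\|Au'-v\|_2=o\big(\|z\|_1/\sqrt M\big).$$
Round $v$ toward zero to a vector $w\in(\|v\|_1/M)\mathbb Z^M$. This moves $v$ by at most $\|v\|_1/\sqrt M$. Up to scale, $w$ is an integer vector of ℓ₁ norm at most $M$, and there are at most $2^M\binom{2M}M\le8^M$ of these. By (23),
$$\|Au'-w\|_2\le3\|z\|_1/\sqrt M\le4e^{-L(z)}\|w\|_2.$$
Theorem 2(a) gives $\|u'\|_0\ge M(L(z)-7)/(L(z)+b)$. Since $L(z)\to\infty$ and $b\le\log N$, the term $m_0$ is negligible against this bound. Thus (24) holds again.

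(b) Choose $z=n^{(t)}$ with $\lambda\mathcal C(z)\le(1-\varepsilon/2)\|z\|_1$. Approximate $z$ to relative accuracy $(\varepsilon/8)e^{-L(z)}$, using Lemma 1 and (6) in setting (A), or Theorem 2(b) in setting (B). W.h.p. this gives $u$ with
$$\|Au-z\|_1\le(\varepsilon/8)\|z\|_1,\qquad J(u)\le(1+\varepsilon/4)\,\mathcal C(z).$$
Since $\|n-z\|_1=\|n\|_1-\|z\|_1$, every $x$ satisfies
$$Q(x+u)-Q(x)\le-\|z\|_1+\|Au-z\|_1+\lambda J(u)\le-(\varepsilon/8)\|z\|_1<0.$$

(c) Let $x$ have $k_1$ nonzero entries, all equal to a value $t>0$ with $F(t)\ge(1-\varepsilon/4)t$. W.h.p. $\|Ax\|_1=(1+o(1))\lambda_+k_1t<\lambda J(x)$. Hence $Q(0)<Q(x)$ for every $n$. ∎

**Remark 2:** Part (a) allows the outliers to be chosen after seeing $A$, while part (b) holds for every deterministic choice. Their positions and signs therefore have no first-order effect on the threshold. Only their amplitudes matter.

**Remark 3:** If $F(t)/t\to0$ as $t\to\infty$, then $\lambda_-(hn)\to\infty$ as $h\to\infty$ for every $n\ne0$. Large outliers thus close the interval even for unbounded penalties. The step that fails in [1] is the monotonicity in the nonconvexity parameter used to derive its inequality (37).

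## 4. Examples

Suppose $n$ has $k_2$ nonzero entries, all of magnitude $h$. Clipping only rescales $n$, and $\mathcal C(tn)/t$ is nonincreasing. Hence $\lambda_-(n)=k_2h/\mathcal C(n)$.

For $F(t)=|t|$ and $N/M\to\infty$, we have $\Phi(t)=t/2$ and $\lambda_-\sim\sqrt{2k_2b/M}$. The amplitude plays no role.

The weakly convex penalty $F(t)=|t|(1+|t|/\tau)^{p-1}$, with fixed $0<p<1$, has power growth. It behaves like $\tau^{1-p}|t|^p$ for $|t|\gg\tau$. If $N/M\to\infty$ and $h\theta\sqrt{k_2}/\tau\to\infty$, the computation behind (3) gives
$$\lambda_-\sim\frac1{c_p}\Big(\frac{2k_2b}M\Big)^{1-p/2}\Big(\frac h\tau\Big)^{1-p}.$$

The MCP used in [1] equals $|t|-\beta t^2$ for $|t|\le1/(2\beta)$ and $\tau=1/(4\beta)$ beyond. Let $N=M^{a+o(1)}$ and $k_2=M^{c+o(1)}$, with fixed $a\ge1$ and $0\le c<1$. Suppose $\sqrt{\log N}\ll\lambda\le(1-\varepsilon)\lambda_+$. By setting (B), recovery is lost at
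$$\|n\|_1=(1+o(1))\,\frac{1-c}{2a-1-c}\cdot\frac{\lambda M}{4\beta}.$$
For one outlier and $N=M^2$, this is one third of the interpolation bound in Section 1. The formula of setting (A) would give one half, so the restrictions in (A) cannot simply be dropped.

## 5. Conclusion

For Gaussian measurements in settings (A) and (B), the global optimum of (2) tolerates sparse outliers up to the limit (18), and no further. The limit is reached when some clipped version of the outliers costs less to reproduce than to leave in the residual. The results are asymptotic and concern exactly sparse signals and noise. They do not cover slowly growing unbounded penalties, such as the logarithm, when $N$ is polynomial in $M$. They also make no claim about the local solutions reached by the algorithm of [1].

## References

[1] Q. Liu, C. Yang, Y. Gu, H. C. So, Robust sparse recovery via weakly convex optimization in impulsive noise, Signal Processing 152 (2018).

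[2] L. Chen, Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process. 62 (2014).

[3] C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010).

[4] J. N. Laska, M. A. Davenport, R. G. Baraniuk, Exact signal recovery from sparsely corrupted measurements through the pursuit of justice, Asilomar Conference, 2009.

[5] X. Li, Compressed sensing and matrix completion with constant proportion of corruptions, Constr. Approx. 37 (2013).

[6] L. Wang, Y. Wu, R. Li, Quantile regression for analyzing heterogeneity in ultra-high dimension, J. Amer. Statist. Assoc. 107 (2012).

[7] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014).

[8] L.-Y. Chen, S. Lee, Sparse quantile regression, arXiv:2006.11201.

[9] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

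[10] R. Saab, Ö. Yılmaz, Sparse recovery by non-convex optimization – instance optimality, Appl. Comput. Harmon. Anal. 29 (2010).

[11] G. Wang, K. Donhauser, F. Yang, Tight bounds for minimum ℓ₁-norm interpolation of noisy data, AISTATS, 2022.

[12] A. K. Fletcher, S. Rangan, V. K. Goyal, K. Ramchandran, Denoising by sparse approximation: error bounds based on rate-distortion theory, EURASIP J. Appl. Signal Process. (2006).

[13] M. Akçakaya, V. Tarokh, A frame construction and a universal distortion bound for sparse representations, IEEE Trans. Signal Process. 56 (2008).

[14] H. Jeong, Y.-H. Kim, Sparse linear representation, arXiv:0905.1990.

[15] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory 60 (2014).

[16] Y. Nakanishi-Ohno, T. Obuchi, M. Okada, Y. Kabashima, Sparse approximation based on a random overcomplete basis, J. Stat. Mech. (2016) 063302.

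[17] J. H. Friedman, Greedy function approximation: a gradient boosting machine, Ann. Statist. 29 (2001).

[18] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[19] B. Derrida, A generalization of the random energy model which includes correlations between energies, J. Physique Lett. 46 (1985).

[20] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).

[21] K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, Ann. of Math. 194 (2021).

[22] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik, A second moment proof of the spread lemma, arXiv:2209.11347.

[23] Y. Plan, R. Vershynin, Dimension reduction by random hyperplane tessellations, Discrete Comput. Geom. 51 (2014).
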